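# Sharp Simultaneous Approximation by RePU Networks: with Applications to Low-Dimensional Data and Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately networks with rectified power unit (RePU) activation approximate a $C^s$ function together with its derivatives. On a set whose covering numbers grow with exponent $d_*$, a single network of width $W$ and depth $L$, with parameters in $[-1,1]$, approximates every derivative of order $l\le s$ with uniform error $O((W^2L^2\log W)^{-(s-l)/d_*})$. With $S$ parameters this gives $O(S^{-2(s-l)/d_*})$, and we prove a matching lower bound. The result doubles the exponent of Shen, Jiao, Lin and Huang (2023) and replaces their embedding dimension by the intrinsic one. It also doubles the exponent known for derivatives on manifolds, and removes the logarithmic losses from the known super-convergence rate for derivatives on the cube. The width–depth rate is optimal when $\min(W,L)=O(\log W)$. For $W=L$, we show that optimality even up to logarithms would imply an arithmetic circuit lower bound of the form $2^{n^c}$. As an application, penalized deep isotonic regression attains the rate $n^{-2s/(2s+d_*)}$ without logarithmic factors.

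## 1 Introduction

Derivatives of a neural network enter the loss function in score matching, in shape-constrained regression and in the numerical solution of differential equations. The analysis of such methods needs one network that is close to the target and whose derivatives are close to those of the target. The RePU activation $\sigma_p(u)=\max(u,0)^p$, with an integer $p\ge2$, is a natural choice because it is differentiable and multiplies exactly. We ask for the smallest error that RePU networks of a given size can guarantee.

### 1.1 Simultaneous approximation

Write $s$ for the smoothness of the target, $l$ for the order of the derivative, and $W,L,S$ for the width, depth and number of parameters.

Shen et al. (2023, Theorem 5) represent polynomials by RePU networks and obtain the error $S^{-(s-l)/d}$ in dimension $d$. Near a $d_*$-dimensional manifold, their Theorem 8 gives the mean error $S^{-(s-l)/d_\delta}$ for $l\le1$. Here $d_\delta\gtrsim d_*\log d$ is the dimension of a random projection.

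Later work went in two directions. Zhou and Shi (2025) reached the intrinsic dimension on smooth manifolds. Yang and He (2025) doubled the exponent on the cube, with logarithmic losses and large parameters. For function values alone, the sharpest results that we know are those of Nagler and Langer (2026) and Nagler (2026) for ReLU networks. Table 1 compares the bounds.

**Table 1.** Error bounds, up to constants, for derivatives of order $l$.

| | Activation | Domain | Orders | Error |
|---|---|---|---|---|
| Shen et al. (2023), Thm. 5 | RePU | compact set | $l\le s$ | $S^{-(s-l)/d}$ |
| Shen et al. (2023), Thm. 8 | RePU | near a manifold | $l\le1$ | $S^{-(s-l)/d_\delta}$ |
| Zhou and Shi (2025) | $\sigma_{s-1}$ | manifold | $l<s$ | $S^{-(s-l)/d_*}$ |
| Yang and He (2025) | $\sigma_{l+1}$ and others | cube | $l<s$ | $\big(\frac{WL}{\log W\log L}\big)^{-2(s-l)/d}$ |
| Nagler and Langer (2026) | ReLU | near a $d_*$-dimensional set | $l=0$ | $(WL)^{-2s/d_*}$ if $\log L\lesssim\log W$ |
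| Nagler (2026) | ReLU | cube | $l=0$ | $(W^2L^2\log W)^{-s/d}$ |
| This paper | every RePU | near a $d_*$-dimensional set | $l\le s$ | $(W^2L^2\log W)^{-(s-l)/d_*}$, hence $S^{-2(s-l)/d_*}$ |

### 1.2 Our contributions

1. We prove the bound in the last row of Table 1 for all widths and depths above a constant, with parameters in $[-1,1]$. We also find its dependence on the thickness of the neighborhood in which the data lie.
2. We prove lower bounds that hold even for the mean error and for unbounded parameters. They settle the order of the error as a function of $S$. They also settle it as a function of $(W,L)$ when $\min(W,L)=O(\log W)$.
3. For the other pairs $(W,L)$ a gap remains, and we do not close it. We show that sufficiently small arithmetic circuits for an explicit polynomial would give a faster rate there.
4. We remove the factor $(\log n)^5$ and the dimension $d_\delta$ from the risk bound for penalized deep isotonic regression, for sub-exponential noise.

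Section 2 gives two properties of RePU networks on which the construction rests. Section 3 contains the approximation theorems, and Section 4 the application. Sections 5 and 6 discuss related work and open questions. All proofs are in the Appendix.

## 2 Basic properties of RePU networks

Logarithms are to base 2. Distances and $|x|$ refer to the maximum norm, cubes are axis-parallel, and $|\alpha|_1$ is the order of a multi-index $\alpha$. We fix a real $s>0$ and put $r=\lfloor s\rfloor$.

### 2.1 Smooth gates and bounded parameters

A RePU network is a composition $\mathcal L_D\circ\sigma_p\circ\cdots\circ\sigma_p\circ\mathcal L_0$ with affine maps $\mathcal L_i$. Let $\mathcal F(W,L)$ be the set of functions $\mathbb R^d\to\mathbb R$ computed with at most $L$ hidden layers of at most $W$ neurons each. Such a network has $O(W^2L)$ parameters.

Put $\mu=\max(p,r+1)$ and
$$\tau(u)=\frac1{\mu!}\sum_{i=0}^{\mu}(-1)^i\binom{\mu}{i}\max(\mu u-i,0)^{\mu},\qquad \psi(u)=\tau(u+1)-\tau(u).$$
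Then $\tau\in C^r$, with $\tau=0$ on $(-\infty,0]$ and $\tau=1$ on $[1,\infty)$. The function $\psi$ vanishes outside $(-1,1)$, and it satisfies $\psi(0)=1$ and $\sum_{k\in\mathbb Z}\psi(u-k)=1$.

An *auxiliary network* is a layered network with affine output in which each hidden unit applies one of $u$, $u^2$, $\tau(u)$ to an affine function of the previous layer. It can multiply, since $4uv=(u+v)^2-(u-v)^2$.

**Lemma 1 (Conversion).** *Let $w\ge\max(2,d)$ and $\ell\ge1$ be integers. A function $\mathbb R^d\to\mathbb R$ computed by an auxiliary network of width at most $w$ and depth at most $\ell$ belongs to $C^r(\mathbb R^d)\cap\mathcal F(Cw,C\ell)$, where $C=C(p,r)$. If the auxiliary parameters are bounded by $w^{2^\ell}$, then the RePU parameters can be taken in $[-1,1]$.*

In particular, the function is $C^r$ even when the activation is less smooth.

### 2.2 Memorization

The grid cells that meet a low-dimensional set can be arranged irregularly. Storing their positions would cost logarithmically many bits per cell. The next theorem shows that their labels can be stored at a constant cost per cell.

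**Theorem 2 (Memorization).** *Let $W,L\ge2$, $K>0$ and $n\le W^2L^2\log W$. Let $x_1,\dots,x_n\in[0,1]^d$ have pairwise distances at least $(WL)^{-K}$. For any $y_1,\dots,y_n\in\{0,1\}$ there is $\phi\in\mathcal F(CW,CL)$, with parameters in $[-1,1]$, such that $\phi(x_i)=y_i$ for all $i$. Here $C=C(p,d,K)$.*

## 3 Approximation power of RePU networks

**Definition 3.** The class $\mathcal C^s$ consists of the functions $f\in C^r(\mathbb R^d)$ whose derivatives of order at most $r$ are bounded by 1. If $s>r$, the derivatives of order $r$ must also be $(s-r)$-Hölder with constant 1.

A $C^s$ function on a cube or on a smooth compact submanifold extends to a multiple of such a function.

**Theorem 4.** *There are constants $C_0,C$, depending only on $p,s,d$, with the following property. For all $W,L\ge C_0$ and $f\in\mathcal C^s$ there is $\phi\in\mathcal F(W,L)\cap C^r(\mathbb R^d)$, with parameters in $[-1,1]$, such that*
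$$\sup_{[0,1]^d}|D^\alpha(f-\phi)|\le C\,(W^2L^2\log W)^{-(s-|\alpha|_1)/d}\qquad\text{for all }|\alpha|_1\le s.$$

At constant width, $O(m^d)$ parameters give the error $O(m^{-2(s-l)})$. Theorem 5 of Shen et al. (2023) gives $O(m^{-(s-l)})$ for this budget.

### 3.1 Low-dimensional supports

**Assumption 5.** The set $\mathcal M\subset[0,1]^d$ is compact and nonempty. For some $A\ge1$ and $0<d_*\le d$, and for every $0<\eta\le1$, it can be covered by at most $A\eta^{-d_*}$ cubes of side $\eta$. The domain is $\mathcal M_\rho=\{x:\operatorname{dist}(x,\mathcal M)\le\rho\}$, where $0\le\rho\le1$.

After rescaling, every compact $C^1$ submanifold of dimension $d_*$ qualifies. So do the cube, with $d_*=d$, and self-similar sets such as the Cantor set.

Define the mutually inverse decreasing functions
$$\nu(\eta)=\max\{\eta^{-d_*},\ \rho^{d-d_*}\eta^{-d}\},\qquad h(N)=\max\{N^{-1/d_*},\ (\rho^{d-d_*}/N)^{1/d}\}.$$

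**Theorem 6 (Main theorem).** *Under Assumption 5 there are an integer $C_0\ge2$ and a constant $C_1$, depending only on $p,s,d,d_*,A$, with the following property. For all $W,L\ge C_0$ and $f\in\mathcal C^s$ there is $\phi\in\mathcal F(W,L)\cap C^r(\mathbb R^d)$, with parameters in $[-1,1]$, such that*
$$\sup_{\mathcal M_\rho}|D^\alpha(f-\phi)|\le C_1\,h(N)^{s-|\alpha|_1}\qquad\text{for all }|\alpha|_1\le s,\qquad N=W^2L^2\log W. \tag{1}$$
*In particular, the bound is $C_1N^{-(s-|\alpha|_1)/d_*}$ when $\rho\le N^{-1/d_*}$.*

Theorem 4 is the case $\mathcal M=[0,1]^d$. The bound (1) covers all ambient derivatives, including those normal to a manifold. For accuracy $\epsilon$ in derivatives of order $l<s$, the intrinsic rate holds up to thickness $\rho\asymp\epsilon^{1/(s-l)}$. Shen et al. (2023) require $\rho\lesssim\epsilon$.

### 3.2 Lower bounds

A lower bound requires that $d_*$ not overstate the dimension. Let $X$ be a random point of $\mathcal M_\rho$ such that
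$$\mathbb P(X\in Q)\le A/\nu(\eta)\quad\text{for every cube }Q\text{ of side }\eta\le1. \tag{2}$$
For a large enough $A$, this holds for $X=X_0+\rho U$, where $X_0$ is uniform on the cube or on a compact $C^1$ submanifold, and $U$ is independent and uniform on $[-1,1]^d$.

**Theorem 7 (Lower bounds).** *Suppose that Assumption 5 and (2) hold, and let $l=|\alpha|_1\le s$. Consider either of the following cases:*

1. *$\mathcal G=\mathcal F(W,L)$ with $W\ge2$, $L\ge1$, and $V=W^2L^2(\log W+\min(W,L))$;*
2. *$\mathcal G$ is the set of all RePU networks with at most $S\ge1$ nonzero parameters, and $V=S^2$.*

*Then there is $f\in\mathcal C^s$ such that every $\phi\in\mathcal G$ that is $C^l$ near $\mathcal M_\rho$ satisfies*
$$\mathbb E|D^\alpha(f-\phi)(X)|\ge c\,h(V)^{s-l},$$
*where $c>0$ depends only on $p,s,d,d_*,A$.*

Together with Theorem 6 at width $C_0$, this shows that the worst-case error with $S$ parameters has exact order $h(S^2)^{s-l}$, in the uniform norm and in the mean. For $\rho\le S^{-2/d_*}$ this order is $S^{-2(s-l)/d_*}$. The bound (1) is also sharp whenever the width is bounded or the depth is $O(\log W)$.

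### 3.3 Networks that are both wide and deep

The degree of a RePU network grows exponentially with its depth, and this produces the term $\min(W,L)$ in Theorem 7. The next result ties that term to algebraic complexity. Write $j_0,j_1,\dots$ for the binary digits of $j$, and let
$$B_n(y_0,\dots,y_{n-1})=\sum_{j=0}^{2^n-1}\binom{2^n-1}{j}\,y_0^{j_0}\cdots y_{n-1}^{j_{n-1}}.$$
Let $\Gamma(n)$ be the least integer $\Gamma\ge n$ such that each of $B_1,\dots,B_n$ has an arithmetic circuit over $\mathbb C$ of size at most $\Gamma$.

**Theorem 8.** *There is an absolute constant $c_0\ge1$ such that the following hold, after enlarging $C_0$ and $C_1$.*

1. *If $n\ge2$, $W\ge C_0\Gamma(n)^{c_0}$ and $L\ge C_0n$, then Theorem 6 holds with $N=W^2L^2\,n/\log n$, without the bound on the parameters.*
2. *Suppose that for some $p,s,d$, some $a\ge1$ and $c>0$, and all large $W$,*
$$\sup_{f\in\mathcal C^s}\ \inf_{\phi\in\mathcal F(W,W)}\ \sup_{[0,1]^d}|f-\phi|\ge c\,\big(W^4(\log W)^a\big)^{-s/d}.$$
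*Then $\Gamma(n)\ge2^{c'(n/\log n)^{1/a}}$ for some $c'>0$ and all large $n$.*

Thus optimality of Theorem 4 at $W=L$ would give $\Gamma(n)\ge2^{c'n/\log n}$, close to the trivial upper bound $2^{O(n)}$. We know of no circuit lower bound of this strength for these polynomials. The separations of VP from VNP announced in 2026 are reported to give quasipolynomial bounds (Sheshadri, 2026, Section 21).

## 4 Deep isotonic regression

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X\in\mathcal M_\rho$ and $Y=f_0(X)+\epsilon$. The noise is independent of $X$, has mean zero, and satisfies $\mathbb Ee^{|\epsilon|/\sigma}\le2$. The penalized estimator of Shen et al. (2023) is
$$\hat f\in\arg\min_{\phi\in\mathcal F_n}\frac1n\sum_{i=1}^n\big\{(Y_i-\phi(X_i))^2+\lambda\,\mathrm{pen}_\phi(X_i)\big\},\qquad \mathrm{pen}_\phi=\frac1d\sum_{j=1}^d\max(-\partial_j\phi,0).$$

Put $h_n=n^{-1/(2s+d_*)}$ and $\lambda=h_n^{s+1}$. Let $W\ge C_0$ be the least integer with $W^2\log W\ge h_n^{-d_*}$. We take $\mathcal F_n$ to be the networks in $\mathcal F(W,C_0)$ with parameters in $[-1,1]$ whose values and first derivatives are bounded by $1+C_1$ on $\mathcal M_\rho$.

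**Theorem 9 (Risk bounds).** *Suppose that Assumption 5 holds with $\rho\le h_n$. Let $f_0\in\mathcal C^s$ with $s>1$, and suppose that $\partial_jf_0\ge0$ on $\mathcal M_\rho$ for all $j$. Then*
$$\mathbb E|\hat f(X)-f_0(X)|^2\le Cn^{-2s/(2s+d_*)},\qquad \mathbb E\,\mathrm{pen}_{\hat f}(X)\le Cn^{-(s-1)/(2s+d_*)},$$
*where $C$ depends only on $p,s,d,d_*,A,\sigma$.*

The first bound is the minimax regression rate of Stone (1982) in dimension $d_*$. The corresponding bound of Shen et al. (2023), stated for noise of finite variance, is $(\log n)^5n^{-2s/(2s+d_\delta)}$.

## 5 Related works

### 5.1 ReLU and RePU networks

Exact representations of polynomials by RePU networks are given by Li et al. (2019). Belomestny et al. (2023) obtained simultaneous approximation with bounded weights at the rate $S^{-(s-l)/d}$.

Faster rates rest on the bit extraction technique of Bartlett et al. (1998, 2019). It was developed for approximation by Yarotsky (2018), Lu et al. (2021) and Shen, Yang and Zhang (2022), and for higher derivatives by Yang et al. (2023) and Yang and He (2025). Lemmas 10 and 11 below are versions of their tools. Describing Taylor polynomials by bounded corrections goes back to Kolmogorov and Tikhomirov (1959), and was used for networks by Yarotsky and Zhevnerchuk (2020). Sharing a network geometrically among dyadic scales follows Siegel (2023) and Yang (2025).

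The proof of Theorem 7 adapts the VC-dimension arguments of Yarotsky (2017) and Siegel (2023). Zhou and Shi (2025) prove a lower bound on manifolds in the uniform norm. Their upper bound also covers Sobolev targets with finite integrability, which we do not treat. Regression rates without logarithms were derived from sharp approximation bounds by Ou and Bölcskei (2024) and Nagler (2026).

### 5.2 Memorization and low-dimensional sets

At polynomial separation, the ReLU construction of Yang and Yang (2026) memorizes $n$ labels with $W^2L^2\log W=O(n\log n)$. Theorem 2 needs $O(n)$. We use the hash functions of Fredman et al. (1984) in a cascade of tables, a device from the data structure literature (Müller et al., 2014).

Nagler and Langer (2026) argue that an extra logarithm is unavoidable if one network class must serve all sets of a given Minkowski dimension. This does not conflict with Theorem 6, because Assumption 5 imposes the covering bound at all scales with one constant. Their upper bound needs it at only one scale.

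### 5.3 Arithmetic circuits

Koiran (2011) and Hrubeš (2013) relate circuit lower bounds to the zeros of shallow expressions in high powers of one variable. Theorem 8 was suggested by this connection. We have not found a link of this kind to network approximation rates in the literature.

## 6 Conclusions

We have determined the order of simultaneous approximation by RePU networks in terms of their size, on the cube and near low-dimensional sets. In terms of width and depth, the quantities $N$ and $V$ in Theorems 6 and 7 differ by the factor $1+\min(W,L)/\log W$. The true order is open when this factor is unbounded.

Our constants can grow exponentially with the ambient dimension. The parameters are bounded, but they depend discontinuously on the target and need high precision when the network is deep.

## Appendix: Proofs

Constants $C,c$ may change from line to line. They depend only on the fixed quantities named in the statement being proved.

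### Proof of Lemma 1

All three gates are $C^r$, so the function is $C^r$. We convert the network in three steps. Only the second is needed if no bound on the parameters is required.

*Step 1: auxiliary parameters in $[-1,1]$.* Let $B=w^{2^\ell}$. Sum $w$ units with constant value 1 and square $\ell$ times, carrying the input along. This produces a unit with value $B$, which we carry through all later layers. Before each original layer, including the output, insert a layer that evaluates each required affine form $z$ through
$$z=\tfrac14\big[(B+z/B)^2-(B-z/B)^2\big].$$
The form $z/B$ has coefficients in $[-1,1]$. The new network has width at most $2w+1$, depth at most $3\ell+2$, and parameters in $[-1,1]$.

*Step 2: RePU gates.* The polynomials $(u+a)^p=\sigma_p(u+a)+(-1)^p\sigma_p(-u-a)$, for $a=0,\dots,p$, span all polynomials of degree at most $p$. Hence $u$ and $u^2$ are RePU networks with one hidden layer and no output bias. Since $\max(u,0)^\mu=u^{\mu-p}\sigma_p(u)$, the gate $\tau$ is also a RePU network of fixed size.

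By appending identity networks, give the three gates the same depth and no output bias. Substitute them into the auxiliary network. Width and depth grow by constant factors, all parameters are bounded by an integer $Q=Q(p,r)$, and the output bias is unchanged.

*Step 3: normalization.* Replace each hidden neuron $\sigma_p(z)$ by $Q^{p+1}$ copies of $\sigma_p(z/Q)$. The original value is $1/Q$ times their sum. All parameters now lie in $[-1,1]$. ∎

### Proof of Theorem 2

We prove a finer statement, Lemma 12, which is also used for Theorem 6. Until the final conversion, all networks are auxiliary.

**Lemma 10.** *Let $w\ge2$ and $\ell\ge1$ be integers.*

*(a) For $0<\eta\le1$, a network of width $w+1$ and depth $\ell$ computes $\lfloor u\rfloor$ for all $u\in[0,w^\ell)$ with fractional part $\{u\}\le1-\eta$. Its parameters are $O(w^\ell/\eta)$.*

*(b) For any reals $z_k$, $0\le k<w^2\ell$, a network of width $O(w)$ and depth $O(\ell)$ maps each $k$ to $z_k$. Its parameters are $O(w^{\ell+2}+\max_k|z_k|)$.*

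*Proof.* (a) Put $u_\ell=u$ and, for $i=\ell-1,\dots,0$,
$$u_i=u_{i+1}-w^i\sum_{v=1}^{w-1}\tau\big(1+(u_{i+1}-vw^i)/\eta\big).$$
Inductively, $u_{i+1}\in[0,w^{i+1})$ has the same fractional part as $u$. Thus $u_{i+1}-vw^i\notin(-\eta,0)$, and the sum equals $\lfloor u_{i+1}/w^i\rfloor$. The output is $u-u_0$.

(b) Compute $q=\lfloor k/w\rfloor<w^{\ell+1}$ by (a), with $\eta=1/w$. Then
$$z_k=\sum_{j=0}^{\ell-1}\sum_{a=0}^{w-1}\psi(q-jw-a)\Big[\sum_{v=0}^{w-1}z_{(jw+a)w+v}\,\psi(k-qw-v)\Big].$$
For fixed $j$, the summand needs $2w$ values of $\psi$ followed by $w$ products. Evaluate these $\ell$ blocks in turn, carrying $k$, $q$ and the partial sum. ∎

**Sharing width and depth.** Fix $W,L\ge2$, and put
$$N=W^2L^2\log W,\qquad T=\max(W,L),\qquad t_0=T^{-1/2}.$$
For $t_0\le t\le C$, define
$$(w_t,\ell_t)=\begin{cases}(\lceil tW\rceil,\ L)&\text{if }W\ge L,\\(W,\ \lceil tL\rceil)&\text{if }W<L.\end{cases}$$
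In both cases
$$w_t\ge\max(2,\sqrt W),\qquad w_t\ell_t\ge tWL,\qquad w_t^{\ell_t}\ge\sqrt T. \tag{3}$$

A map has *cost $t$* if it agrees on its domain with a network of width $Cw_t$, depth $C\ell_t$ and parameters bounded by $W^{CL}$. Since $T\le W^L$, parameters of size $T^C$ are allowed. All maps below have boundedly many inputs and outputs. We separate consecutive blocks by an identity layer, so their parameters are never multiplied together.

We use three rules.

- **(R1)** A bounded number of maps of cost $t$ can be composed, added and multiplied at cost $t$.
- **(R2)** If maps on a common domain have costs $t_i$, with a common constant, then their sum has cost $\sum_it_i$. If $W\ge L$, run them in parallel. If $W<L$, run them in turn, carrying the input and the partial sum. Rounding loses at most a factor 2, because $t_iT\ge1$.
- **(R3)** The floor map of Lemma 10(a) on $[0,T^C]$, with $\eta\ge T^{-C}$, has cost $t_0$, by the last inequality in (3). So do the quotient and remainder of an integer in $[0,T^C]$ on division by a fixed integer in $[1,T^C]$.

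These rules are nested only a bounded number of times, so the constants stay bounded.

**Lemma 11.** *If $M\le CN$, every map $\{0,\dots,M-1\}\to\{0,1\}$ has cost $t=\sqrt{M/N}+t_0$.*

*Proof.* Cut the table into words of $b=\ell_t\lfloor\log w_t\rfloor$ bits. By (3), $b\ge\frac14\ell_t\log W$, and so
$$(2w_t)^2\ell_t\,b\ge t^2N\ge M. \tag{4}$$
Encode a word $(a_0,\dots,a_{b-1})$ as $z=\sum_ia_i2^i<w_t^{\ell_t}$.

Given $k$, compute $q$ and $0\le i<b$ with $k=qb+i$, by (R3). By (4), Lemma 10(b) with $w=2w_t$ retrieves the code $z$ of the $q$th word. The same lemma retrieves $2^{-i}$, since $b\le w_t^2\ell_t$. Finally,
$$a_i=\lfloor2^{-i}z\rfloor-2\lfloor2^{-i-1}z\rfloor,$$
which Lemma 10(a) computes with $\eta=2^{-b}$. All parameters are at most $W^{CL}$. ∎

**Lemma 12.** *Let $\Lambda\subset\mathbb Z^d\cap[0,T^C]^d$ with $|\Lambda|\le CN$. Every map $y:\Lambda\to\mathbb Z\cap[-C,C]$ has cost $\sqrt{|\Lambda|/N}+t_0\log T$.*

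*Proof.* By treating the boundedly many binary digits of $y$ separately, we may assume that $y\in\{-1,1\}$. By reading coordinates as digits in a large base, we may assume that $\Lambda\subset\{0,\dots,P-1\}$ for a prime $P\le T^C$.

Let $a$ be uniform on $\{1,\dots,P-1\}$, and put $H(x)=(ax\bmod P)\bmod M$. If $x\ne x'$ and $H(x)=H(x')$, then $a(x-x')$ is congruent modulo $P$ to a nonzero multiple of $M$ in $(-P,P)$. There are at most $2(P-1)/M$ such multiples, so this event has probability at most $2/M$.

Put $E_0=\Lambda$. Given $E_i\ne\emptyset$, take $M_i=4|E_i|$. The expected number of elements of $E_i$ that collide with another element is at most $|E_i|/2$. Fix a hash function $H_i$ that attains this bound, and let $E_{i+1}$ be the set of colliding elements. Then $E_I=\emptyset$ for some $I\le1+\log|\Lambda|$.

Define $g_i$ on $\{0,\dots,M_i-1\}$ by $g_i(H_i(x))=y(x)$ for $x\in E_i\setminus E_{i+1}$, and by $g_i=0$ elsewhere. Put
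$$G(x)=\sum_{i=0}^{I-1}2^{I-i}g_i(H_i(x)).$$
Let $x\in E_i\setminus E_{i+1}$. The terms before the $i$th vanish, because $x$ collided at those stages. The $i$th term has sign $y(x)$, and its absolute value exceeds the sum of those of the later terms by at least 2. Hence $y=2\tau(G)-1$ on $\Lambda$.

Each $g_i$ is a difference of two binary tables, and $M_i\le4|\Lambda|2^{-i}$. By Lemma 11 and (R1)–(R3), the total cost is
$$\sum_{i<I}\big(\sqrt{M_i/N}+t_0\big)\le C\big(\sqrt{|\Lambda|/N}+t_0\log T\big).\qquad∎$$

To prove Theorem 2, choose $\theta\in[0,1)$ so that all $nd$ numbers $(WL)^Kx_{ij}+\theta$ have fractional part at most $1-1/(2nd)$. The excluded values of $\theta$ have measure at most $1/2$, so this is possible. By (R3), the map $x_i\mapsto\lfloor(WL)^Kx_i+\theta\rfloor$ has cost $t_0$. It is injective by the separation assumption. Now apply Lemmas 12 and 1. ∎

### Proof of Theorems 4 and 6

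For $a\ge1$,
$$a^{d_*}\nu(\eta)\le\nu(\eta/a)\le a^d\nu(\eta),\qquad h(aN)\ge a^{-1/d_*}h(N). \tag{5}$$
It suffices to construct, for all $W,L\ge2$, an auxiliary network of cost $O(1)$ that satisfies (1). Lemma 1 then gives a network in $\mathcal F(CW,CL)$ with parameters in $[-1,1]$. Replacing $W,L$ by $\lfloor W/C\rfloor,\lfloor L/C\rfloor$ changes $h(N)$ by a bounded factor, by (5).

Cover $\mathcal M$ by cubes of side $\max(\eta,\rho)$, triple them, and subdivide. This shows that
$$\mathcal M_\rho\text{ is covered by at most }C\nu(\eta)\text{ cubes of side }\eta,\qquad0<\eta\le1. \tag{6}$$
After a translation we may assume that $\mathcal M_\rho\subset[6,9]^d$. Let $J\ge0$ be the least integer with $2^{-J}\le h(N)$. Then $2^J\le T^C$ and $\nu(2^{-J})\le2^dN$.

*Step 1: Taylor polynomials with bounded integer corrections.* Put $P_{-1,k}=0$. For $j\ge0$, $k\in\mathbb Z^d$ and $|\beta|_1\le r$, define
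$$a_{j,k,\beta}=\Big\lfloor\frac{2^{j(s-|\beta|_1)}}{\beta!}\,D^\beta\big(f-P_{j-1,\lfloor k/2\rfloor}\big)(2^{-j}k)\Big\rfloor,$$
$$P_{j,k}(x)=P_{j-1,\lfloor k/2\rfloor}(x)+2^{-js}\sum_{|\beta|_1\le r}a_{j,k,\beta}\,(2^jx-k)^\beta.$$
The Taylor polynomial of $f$ of degree $r$ at $2^{-j}k$ differs from $P_{j,k}$ by $2^{-js}\sum_\beta\theta_\beta(2^jx-k)^\beta$, with $\theta_\beta\in[0,1)$. Taylor's theorem therefore gives
$$|D^\alpha(f-P_{j,k})(x)|\le C2^{-j(s-|\alpha|_1)}\qquad\text{if }|2^jx-k|\le1\text{ and }|\alpha|_1\le r, \tag{7}$$
with $C$ independent of $j$. Applying (7) at level $j-1$ and at the point $2^{-j}k$ gives $|a_{j,k,\beta}|\le C$ for $j\ge1$. For $j=0$ this bound is immediate.

Let $\Psi(x)=\prod_{i=1}^d\psi(x_i)$ and
$$\Phi(x)=\sum_{k\in\mathbb Z^d}\Psi(2^Jx-k)P_{J,k}(x).$$
Then $f-\Phi=\sum_k\Psi(2^J\cdot-k)(f-P_{J,k})$, and the supports of the terms have bounded overlap. By (7) and the Leibniz rule,
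$$|D^\alpha(f-\Phi)|\le C2^{-J(s-|\alpha|_1)}\quad\text{on }\mathbb R^d,\qquad|\alpha|_1\le r. \tag{8}$$
It remains to compute $\Phi$ exactly on the open set $\Omega=\{x:\operatorname{dist}(x,\mathcal M_\rho)<2^{-J}\}\subset[5,10]^d$.

*Step 2: computing the polynomial from its index.* Let
$$\Lambda=\{k\in\mathbb Z^d:\operatorname{dist}(2^{-J}k,\mathcal M_\rho)\le2^{1-J}\},\qquad k^{(j)}=\lfloor2^{j-J}k\rfloor,\qquad\Lambda_j=\{k^{(j)}:k\in\Lambda\}.$$
For $0\le j\le J$, each point of $2^{-j}\Lambda_j$ is within $3\cdot2^{-j}$ of $\mathcal M_\rho$. By (5) and (6),
$$|\Lambda_j|\le C\nu(2^{-j})\le CN2^{-(J-j)d_*}.$$
Since $k^{(j-1)}=\lfloor k^{(j)}/2\rfloor$,
$$P_{J,k}(x)=\sum_{j=0}^J2^{-js}\sum_{|\beta|_1\le r}a_{j,k^{(j)},\beta}\,(2^jx-k^{(j)})^\beta.$$
In the $j$th summand, (R3) computes $k^{(j)}$, and Lemma 12 on $\Lambda_j$ computes the coefficients. By (R1) and (R2), the map $(x,k)\mapsto P_{J,k}(x)$ on $\mathbb R^d\times\Lambda$ has cost
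$$\sum_{j=0}^J\big(\sqrt{|\Lambda_j|/N}+t_0\log T\big)\le C\sum_{j=0}^J2^{-(J-j)d_*/2}+CT^{-1/2}(\log T)^2\le C.$$
Let $R:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be the resulting network.

*Step 3: exact localization.* A continuous network cannot compute the floor everywhere. We use a second, shifted floor to switch off the first one where it may fail.

By (R3), there is a network $F$ of cost $t_0$ with $F(u)=\lfloor u\rfloor$ whenever $0\le u\le2^{J+1}$ and $\{u\}\le3/4$. For $e\in\{0,\dots,7\}$ and $z\in2^J[5,10]$, put $u=(z-e+3)/8$ and
$$\kappa_e(z)=8F(u)+e,\qquad\chi_e(z)=\psi\big(z-\kappa_e(z)\big)\,\tau\big(4(u-F(u+\tfrac14))\big).$$
Both $u$ and $u+\frac14$ lie in $[0,2^{J+1}]$. We claim that
$$\chi_e(z)=\sum_{k\equiv e\ (\mathrm{mod}\ 8)}\psi(z-k), \tag{9}$$
and that $\kappa_e(z)$ is the index of the only nonzero term whenever the sum is nonzero.

The sum vanishes unless $\{u\}\in(\frac14,\frac12)$, and only $k=8\lfloor u\rfloor+e$ can contribute. There are two cases.

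- If $\{u\}>\frac34$, then $F(u+\frac14)=\lfloor u\rfloor+1>u$. Both sides of (9) vanish.
- If $\{u\}\le\frac34$, then $\kappa_e(z)=8\lfloor u\rfloor+e$, and the first factor of $\chi_e(z)$ equals the sum. If it is nonzero, then $\{u\}\in(\frac14,\frac12)$. Hence $F(u+\frac14)=\lfloor u\rfloor$, and the second factor is $\tau(4\{u\})=1$.

This proves the claim. Now define
$$\phi(x)=\sum_{e\in\{0,\dots,7\}^d}\Big[\prod_{i=1}^d\chi_{e_i}(2^Jx_i)\Big]\,R\big(x,\kappa_{e_1}(2^Jx_1),\dots,\kappa_{e_d}(2^Jx_d)\big).$$
By (R1), this network has cost $O(1)$.

Let $x\in\Omega$. If a bracket vanishes, the value of $R$ does not matter. Otherwise the index passed to $R$ is the unique $k\equiv e\pmod8$ with $|2^Jx-k|<1$, and the bracket equals $\Psi(2^Jx-k)$. This $k$ belongs to $\Lambda$, so $R(x,k)=P_{J,k}(x)$. Hence $\phi=\Phi$ on $\Omega$. Since $\Omega$ is open, their derivatives agree there too, and (8) gives (1). ∎

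### Proof of Theorem 7

We use the following bound of Bartlett et al. (2019). For a fixed feedforward architecture with activation $\sigma_p$, $P\ge2$ parameters, $U$ units and $D$ layers, the sets $\{\phi>0\}$ have VC dimension at most
$$C_p\min\{PD(D+\log P),\ PU\}. \tag{10}$$

*Step 1: counting sign patterns.* Let $\Delta_\delta^\alpha$ be the forward difference of order $\alpha$ with step $\delta$. The function $\Delta_\delta^\alpha\phi$ is a linear combination of at most $2^l$ translates of $\phi$.

In case 1 it lies in $\mathcal F(2^lW,L)$. This class is a union of at most $L+1$ architectures, each of VC dimension at most $CV$ by (10).

In case 2 it has $O(S)$ nonzero parameters. After deleting neurons that do not affect the output, it is constant or has $O(S)$ units. It then belongs to one of $2^{O(S\log(2S))}$ architectures with $O(S)$ parameters and units. Each has VC dimension at most $CS^2$ by (10).

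In both cases, Sauer's lemma gives an integer $V'\le CV$ with the following property. On any $n\ge V'$ points, the indicators of $\{\Delta_\delta^\alpha\phi>0\}$, for $\phi\in\mathcal G$, realize at most
$$(2en/V')^{V'} \tag{11}$$
patterns.

*Step 2: the targets.* Let $\eta=h(KV)$, where $K\ge1$ is a constant chosen below. By (6), at most $C_2\nu(\eta)$ of the grid cubes $\eta(k+[0,1)^d)$ meet $\mathcal M_\rho$. Those of probability less than $1/(2C_2\nu(\eta))$ have total probability at most $1/2$. By (2), at least $\nu(\eta)/(2A)$ cubes remain.

Keep the most frequent class of $k$ modulo 3. This leaves cubes $Q_1,\dots,Q_n$, with indices $k_1,\dots,k_n$, such that
$$n\ge\frac{KV}{2\cdot3^dA},\qquad\mathbb P(X\in Q_i)\ge\frac{c_2}n.$$
Fix $g\in C^\infty$, supported in $(-1,2)^d$, with $D^\alpha g=1$ on $[0,1]^d$. For $\xi\in\{-1,1\}^n$, put
$$f_\xi(x)=c_3\eta^s\sum_{i=1}^n\xi_i\,g(x/\eta-k_i).$$
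The supports are disjoint, so $f_\xi\in\mathcal C^s$ for a small $c_3=c_3(s,d)$. On $Q_i$ we have $D^\alpha f_\xi=\xi_i\gamma$, where $\gamma=c_3\eta^{s-l}$.

*Step 3: the contradiction.* Suppose that for every $\xi$ there is an admissible $\phi_\xi$ with $\mathbb E|D^\alpha(f_\xi-\phi_\xi)(X)|\le c_2\gamma/20$. Draw $x_i$ from the law of $X$ given $X\in Q_i$. Call $i$ *bad for $\xi$* if $|D^\alpha(f_\xi-\phi_\xi)(x_i)|\ge\gamma$.

By Markov's inequality, the expected number of bad indices is at most $n/20$ for each $\xi$. We can therefore fix the points so that at least half of the vectors $\xi$ have at most $n/10$ bad indices.

If $i$ is not bad for $\xi$, then $\xi_iD^\alpha\phi_\xi(x_i)>0$. There are finitely many pairs $(\xi,i)$, so one small $\delta>0$ gives $\xi_i\Delta_\delta^\alpha\phi_\xi(x_i)>0$ for all such pairs. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements. Hence at least $2^{n/2-1}$ patterns occur.

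For large $K$ this contradicts (11). So some $f_\xi$ has error greater than $c_2\gamma/20$ for every admissible network, and $\gamma\ge c\,h(V)^{s-l}$ by (5). ∎

### Proof of Theorem 8

We use the depth reduction of Valiant et al. (1983). If a polynomial of degree at most $n$, where $n\ge2$, has an arithmetic circuit of size $\Gamma\ge n$, then it has one of size $\Gamma^{O(1)}$ and depth $O(\log n)$. The gates of the new circuit are linear combinations of any number of inputs and products of two inputs. Writing complex numbers as pairs of reals turns it into an auxiliary network of width $\Gamma^{O(1)}$ and depth $O(\log n)$.

*Part 1.* Put $N=W^2L^2n/\log n$, and drop the bound on parameters from the definition of cost. Apart from the inequalities $1\le N\le T^C$, the proof of Theorem 6 uses the value of $N$ only in Lemma 11. To obtain (4) for the new $N$, it suffices to encode words of length
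$$b\ge\frac{\ell_t\,n}{4\log n}$$
by one complex number each, so that any prescribed bit can be read at cost $t$. Lemma 10(b) then stores the real and imaginary parts.

Let $k=\lceil n/4\rceil$, $m=\lceil\ell_t/\log n\rceil$ and $b=mk$. Put $\varepsilon=16^{-k}$ and $\omega_i=\exp(\pi\sqrt{-1}\,16^{-i})$. Write a word as $(a_{v,i})$, with $0\le v<m$ and $0\le i<k$. Its code is $z_0$, where
$$z_m=0,\qquad z_v=(1+\varepsilon z_{v+1})\prod_{i=0}^{k-1}\omega_i^{a_{v,i}}.$$
By induction, $|z_v|\le2$.

The decoder maintains the state $(z_v^{2^j})_{0\le j<n}$. Repeated squaring computes the first state in width and depth $O(n)$. Each round then reads $k$ bits and updates the state.

*Reading.* Fix $i<k$, so that $16^i=2^{4i}$ with $4i<n$. We have $\omega_{i'}^{16^i}=1$ for $i'<i$, and $\omega_i^{16^i}=-1$. The factors with $i'>i$ contribute a total argument of at most $\pi/15$. Also $|(1+\varepsilon z_{v+1})^{16^i}-1|\le e^{1/8}-1$. Therefore
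$$\big|z_v^{16^i}-(-1)^{a_{v,i}}\big|\le\pi/15+e^{1/8}-1<\tfrac12.$$
It follows that $a_{v,i}=\tau(\frac12-\operatorname{Re}z_v^{16^i})$, so one layer reads all $k$ bits.

*Updating.* Let $u=1+\varepsilon z_{v+1}$. The powers
$$u^{2^j}=z_v^{2^j}\prod_{i=0}^{k-1}\big(1+(\omega_i^{-2^j}-1)a_{v,i}\big),\qquad0\le j<n,$$
are computed in depth $O(\log n)$ and width $O(n^2)$. We have $z_{v+1}=(u-1)/\varepsilon$. For $1\le j<n$, the binomial theorem gives
$$z_{v+1}^{2^j}=\varepsilon^{-2^j}(1-u)\,B_j\big(-u,u^2,u^4,\dots,u^{2^{j-1}}\big).$$
By depth reduction, one round has depth $O(\log n)$ and width $O(\Gamma(n)^{c_1})$, for an absolute constant $c_1\ge1$.

Given a position $0\le\iota<b$, the decoder accumulates $\sum_{v,i}\psi(\iota-vk-i)\,a_{v,i}$, which is the requested bit. Its total depth is $O(n+m\log n)=O(n+\ell_t)$.

Take $c_0=2c_1$, and suppose that $W\ge\Gamma(n)^{c_0}$ and $L\ge n$. Then $w_t\ge\sqrt W\ge\Gamma(n)^{c_1}$. Also $\ell_t\ge n$, because either $\ell_t=L$ or $\ell_t\ge\sqrt L\ge\sqrt W$. Thus the decoder has cost $t$. The rest of the proof of Theorem 6 is unchanged, and its rescaling of $W$ and $L$ accounts for the factor $C_0$.

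*Part 2.* Apply part 1 on the cube with $W=L=\lceil C_0\Gamma(n)^{c_0}\rceil$. Comparison with the assumed lower bound gives
$$n/\log n\le C(\log W)^a\le C'(\log\Gamma(n))^a.\qquad∎$$

### Proof of Theorem 9

Write $P$ for expectation over $(X,Y)$ and $P_n$ for the sample mean. Put
$$g_\phi=(Y-\phi(X))^2-(Y-f_0(X))^2+\lambda\,\mathrm{pen}_\phi(X),$$
so that $Pg_\phi=P|\phi-f_0|^2+\lambda P\,\mathrm{pen}_\phi$. Since $\rho\le h_n$, we have $\nu(h_n)=h_n^{-d_*}\le W^2\log W$. Theorem 6 thus gives $\phi^*\in\mathcal F_n$ with
$$Pg_{\phi^*}\le C(h_n^{2s}+\lambda h_n^{s-1})\le Ch_n^{2s}.$$

For $\phi\in\mathcal F_n$ we have $|g_\phi|\le(C+2|\epsilon|)|\phi-f_0|+\lambda\,\mathrm{pen}_\phi$. Boundedness and the noise condition give $P|g_\phi|^k\le k!\,C^kPg_\phi$ for $k\ge2$. Expanding the exponential yields $Pe^{-\theta g_\phi}\le e^{-\theta Pg_\phi/2}$ for a small constant $\theta>0$. Hence $\mathbb E\exp\{\frac{n\theta}2(Pg_\phi-2P_ng_\phi)\}\le1$. For any finite $\mathcal H\subset\mathcal F_n$, Jensen's inequality now gives
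$$\mathbb E\max_{\phi\in\mathcal H}(Pg_\phi-2P_ng_\phi)\le C\,\frac{\log|\mathcal H|}n.$$

The depth is bounded, the parameters lie in $[-1,1]$, and $\sigma_p'$ is locally Lipschitz. So $\phi$ and $\nabla\phi$ are $W^C$-Lipschitz in the parameters, uniformly on $\mathcal M_\rho$. There is therefore a set $\mathcal H\subset\mathcal F_n$ that approximates all values and gradients within $1/n$ and satisfies
$$\log|\mathcal H|\le CW^2\log(nW)\le Ch_n^{-d_*}.$$
The last step uses $\log n\le C\log W$ and the minimality of $W$. Passing to $\mathcal H$ changes $g_\phi$ by at most $C(1+|\epsilon|)/n$.

Since $P_ng_{\hat f}\le P_ng_{\phi^*}$,
$$\mathbb E\,Pg_{\hat f}\le\mathbb E\sup_{\phi\in\mathcal F_n}(Pg_\phi-2P_ng_\phi)+2Pg_{\phi^*}\le C\big(h_n^{-d_*}/n+h_n^{2s}\big)\le Ch_n^{2s}.$$
Both terms of $Pg_{\hat f}$ are nonnegative, so both claims follow. ∎
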